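# Inductive learning with corroboration: a short proof of the characterisations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Watson characterised the common types of learning from text by the existence of suitable *corroboration functions*, which measure how well a hypothesis has stood up to the data. We give a short, self-contained proof. One formula produces the functions for behaviourally correct, limit, conservative, strong monotonic, finite and refuting learning, and two simple learners give the converses.

Three of the printed definitions need small amendments, and we show by counterexample that the theorem is false without them. Watson's further characterisation of set-driven learning holds in one direction only: we prove that its condition characterises ordinary learning in the limit.

**Keywords:** Degree of Corroboration; Inductive Inference; Indexed Families.

## 1 Introduction

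Popper held that we should prefer the unrefuted hypothesis which has best withstood testing. Watson [Wa99a, Wa99b] turned this advice into a common description of the standard identification types. His main result is the following group of characterisations, numbered as in [Wa99a].

**Main Theorem** *An indexable class belongs to a type on the left iff over some indexing of the class there exists the function (or pair of functions) on the right.*

| Type | Function | Theorem in [Wa99a] |
|---|---|---|
| BC | recursive cycling corroboration function | 1 |
| LIM | recursive limiting corroboration function | 2 |
| CONSERV | recursive attaining corroboration function | 5 |
| SMON | recursive strict attaining corroboration function | 6 |
| FIN | recursive inner sufficiency function | 7 |
| FIN | recursive sufficient corroboration function | 8 |
| JREF | recursive limiting corroboration function and recursive outer sufficiency function | 9 |

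Our proof lets each consistent conjecture of a given learner award a score to every hypothesis. The degree of corroboration of an unrefuted hypothesis is its best score so far. The axioms for corroboration, which [Wa99a] does not verify for its constructions, are then checked once, in a few lines.

Two choices of score suffice. The first treats BC and LIM together and yields BC = LIM (Watson's Theorem 3) without his mutual recursion. The second treats CONSERV, SMON and FIN at the cost of one sentence each. In the converse direction, our conservative learner never compares the degrees of different hypotheses, which removes the case analysis from the convergence proof. No result of learning theory is assumed.

Several ingredients are old. Using a learner's data as a finite certificate for its conjecture goes back to Angluin [An80]. Re-indexing a class by a learner's consistent conjectures, and then learning by searching for a certificate, is the method of Lange, Zeugmann and Kapur [LZ92, ZLK95]. Comparing conjectures on ever longer initial segments is the standard way to change hypothesis space (see [ZL95]), and it also occurs in Watson's Theorem 3. Our contribution is to make these devices deliver corroboration functions through a single construction.

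Sections 2 and 3 give the definitions and amendments. The proof of the Main Theorem occupies Section 4 and Sections 5.1–5.3. Section 5.4 deals with set-driven learning, Section 6 contains the counterexamples, and Section 7 concludes.

## 2 Preliminaries

Languages are non-empty sets of words over a finite alphabet, and $\subset$ denotes proper inclusion. An *indexing* of a class $\mathcal C$ is a list $H_1,H_2,\dots$ of exactly its members, repetitions allowed, for which $x\in H_i$ is decidable uniformly in $x$ and $i$. Throughout, $\mathcal C$ is a class which has an indexing.

We use $\sigma,\tau$ for finite sequences of words. The length of $\sigma$ is $|\sigma|$, its set of terms is $\sigma^+$, and $\tau\sqsubseteq\sigma$ means that $\tau$ is an initial segment of $\sigma$. A *text* for $L$ is an infinite sequence $t$ whose set of terms is $L$, and $t_m$ denotes its first $m$ terms. Any $\sigma$ with $\sigma^+\subseteq L$ extends to a text for $L$.

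A sequence *refutes* $L$ if it has a term outside $L$. The languages which survive $\sigma$ form the class
$$\mathcal C[\sigma]=\{L\in\mathcal C\mid\sigma^+\subseteq L\}.$$
A text $t$ is *unrepresentative* if $\mathcal C[t_m]=\emptyset$ for some $m$.

A *learner* is an algorithm which on each $\sigma$ outputs an index or requests more input. A learner which has halted is regarded as repeating its last output.

**Definition 1** (see [Go67, An80, Wa99a]) *The class $\mathcal C$ belongs to one of the following types if, with respect to some indexing, some learner $\mathcal M$ behaves as stated on every text for every $L\in\mathcal C$.*

- *BC: at almost every stage $\mathcal M$ outputs an index of $L$.*
- *LIM: at almost every stage $\mathcal M$ outputs one and the same index of $L$.*
- *CONSERV: as LIM, and $\mathcal M$ keeps each conjecture as long as it is unrefuted.*
- *SMON: as LIM, and each conjectured language is contained in all later ones.*
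- *FIN: $\mathcal M$ outputs just one index, which is an index of $L$, and halts.*

*The type JREF is LIM with the further demand that on each unrepresentative text $\mathcal M$ outputs $\bot$ and halts, at a stage where no member of $\mathcal C$ survives. The type s-LIM is LIM with the demand that $\mathcal M(\sigma)$ depends only on $\sigma^+$.*

A learner of any of these types is in particular a BC-learner.

## 3 Degree of Corroboration

### 3.1 Watson's Definition

Let $S$ be a set with a decidable partial order, a least element $-1$, and an element $0$ minimal among the rest. The limit of a non-decreasing sequence in $S$ is its supremum.

**Definition 2 (Wa99a)** *A corroboration function over $H_1,H_2,\dots$ assigns degrees $c(H_i,\sigma)\in S$ so that:*

1. *$c(H_i,\sigma)=-1$ iff $\sigma$ refutes $H_i$;*
2. *$c(H_i,\sigma)\ge0$ iff $\sigma$ does not refute $H_i$;*
3. *$c(H_i,\sigma)=0$ if $\sigma$ is empty;*
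4. *$c(H_i):=\max\{\lim_m c(H_i,t_m)\mid t\text{ is a text for }H_i\}$ exists;*
5. *$c(H_i)\ge c(H_j)$ if $H_i\subseteq H_j$;*
6. *if $\tau\sqsubseteq\sigma$, then $c(H_i,\tau)\le c(H_i,\sigma)$ or $c(H_i,\sigma)=-1$.*

Our functions extend to infinite sequences by taking $-1$ in case of refutation and the limit otherwise.

Following Watson, fix a recursive, non-decreasing, unbounded function $ip$, and call the indices $i\le ip(|\sigma|)$ *in play* at $\sigma$. He has a convention of resetting to $0$ the degrees of hypotheses not in play, exempting them from items 1 and 2. We write our functions without the reset, but Sections 4–5.3 are equally valid with it. Our learners rely on items 1 and 2 only for hypotheses in play, and in our constructions the reset affects each hypothesis for only finitely many stages.

### 3.2 Differences from the Printed Definitions

The printed item 3 has a second clause:

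> 3′. $c(H_i,\sigma)=0$ if $\sigma$ refutes no member of $\mathcal C$.

The functions in Watson's proofs do not in general obey 3′. Indeed, when $\mathcal C$ has a least member under inclusion, 3′ can make the Main Theorem false (Example 1). We prove the theorem **for all classes without 3′, and with 3′ for all classes having no least member**.

The other two amendments concern the words *sufficient* and *outer*. They are stated in Sections 5.2 and 5.3, and in both cases we adopt the meaning on which Watson's own proof relies.

## 4 From Learners to Corroboration Functions

Let $\mathcal M$ BC-learn $\mathcal C$ with respect to an indexing $G_1,G_2,\dots$. When $\mathcal M(\tau)$ is an index, write $G(\tau)$ for the language $G_{\mathcal M(\tau)}$.

**Definition 3** *A* trial *is a non-empty $\tau$ such that $G(\tau)$ is defined and contains $\tau^+$. If $\mathcal C$ has no least member, we also require $\tau$ to refute one of $G_1,\dots,G_{|\tau|}$.*

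The set of trials is decidable. The last requirement serves only to secure 3′. When it is imposed, each $L\in\mathcal C$ has $L\not\subseteq G_k$ for some $k$, so all long initial segments of a text for $L$ meet it. Hence:

$(*)$ *On any text for $L\in\mathcal C$, almost every initial segment $\tau$ is a trial with $G(\tau)=L$.*

**Lemma 1** *Let $H_1,H_2,\dots$ be any indexing of $\mathcal C$, and let $w(i,\tau)\in\mathbb N\cup\{\infty\}$ be a recursive score, defined for all indices $i$ and trials $\tau$. With $\max\emptyset=0$, put*
$$c(H_i,\sigma)=\begin{cases}-1&\text{if }\sigma\text{ refutes }H_i,\\ \max\{w(i,\tau)\mid\tau\sqsubseteq\sigma\text{ is a trial}\}&\text{otherwise.}\end{cases}$$
*Suppose that for each $i$ this value has supremum $\infty$ along some text for $H_i$. Then $c$ is a recursive corroboration function with $c(H_i)=\infty$ for all $i$. It obeys 3′ if $\mathcal C$ has no least member.*

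**Proof** Take $S=\{-1\}\cup\mathbb N\cup\{\infty\}$. Recursiveness and items 1, 2 and 6 are immediate from the formula. Items 3 and 3′ hold because no initial segment of the sequences concerned is a trial. The supposition gives $c(H_i)=\infty$ for all $i$, and so items 4 and 5. □

## 5 Characterising the Identification Types

### 5.1 BC- and LIM-learning

Say that $i$ *leads* at $\sigma$ if $c(H_j,\sigma)<c(H_i,\sigma)$ for all $j<i$, and $c(H_j,\sigma)>c(H_i,\sigma)$ for no $j$.

**Definition 4 (Wa99a)** *A corroboration function is* cycling *if, on each text $t$ for each $L\in\mathcal C$, for almost all $m$ some index $i\le ip(m)+1$ of $L$ leads at $t_m$. It is* limiting *if, on each such text, one fixed index of $L$ leads at almost every $t_m$.*

The bound on $i$ is implicit in [Wa99a]: after the reset, any larger index ties with its predecessor and cannot lead. Every limiting function is cycling.

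**Theorem 1** *For any indexing $H_1,H_2,\dots$ of $\mathcal C$, each of the statements $\mathcal C\in BC$ and $\mathcal C\in LIM$ is equivalent to the existence of a recursive cycling corroboration function over it, and also to the existence of a recursive limiting one.*

**Proof**

($\Leftarrow$) Define a learner as follows.

> $\mathcal A$: among the indices $i\le ip(|\sigma|)+1$, output the least whose degree $c(H_i,\sigma)$ is maximal.

If one of these indices leads, $\mathcal A$ outputs it. So $\mathcal A$ BC-learns $\mathcal C$ if $c$ is cycling, and LIM-learns $\mathcal C$ if $c$ is limiting.

($\Rightarrow$) It remains to obtain a limiting function from a BC-learner. In Lemma 1, let $w(i,\tau)$ be the greatest $n\le|\tau|$ such that $H_i$ and $G(\tau)$ contain the same words of length less than $n$.

Let $t$ be a text for $L\in\mathcal C$. No degree at $t_m$ exceeds $m$. By $(*)$:

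- If $H_i=L$, then $c(H_i,t_m)=m$ for almost all $m$. In particular Lemma 1 applies.
- If $H_j$ differs from $L$ on a word of length $n$, then almost all its scores along $t$ are at most $n$. So $c(H_j,t_m)$ is bounded.

Hence the least index of $L$ leads at almost every $t_m$. □

### 5.2 Conservative, Strong Monotonic and FIN-learning

Say that $\sigma$ *certifies* $i$ if $c(H_i,\sigma)=c(H_i)$. Watson writes this as $c(H_i,\sigma)\in c'(H_i)$, but by item 5 his set $c'(H_i)$ is just $\{c(H_i)\}$. A certified hypothesis is unrefuted, since $c(H_i)\ge0$. By items 4 and 6 it stays certified as long as it stays unrefuted.

**Definition 5 (Wa99a)** *A* sufficiency function *is a function $f(\sigma,n)\in\{0,1\}$, non-decreasing as $\sigma$ is extended or $n$ increased, such that $f(\sigma,n)=1$ only if $\mathcal C[\sigma]$ is empty or equals $\{H_i\}$ for some $i\le n$. It is* inner *if on every text $t$ for a member of $\mathcal C$ some $f(t_m,n)$ is $1$.*

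**Definition 6 (after Wa99a)** *A corroboration function $c$ is*

- attaining *if every text for every $L\in\mathcal C$ has an initial segment certifying an index of $L$, and $H_i$ is a minimal member of $\mathcal C[\sigma]$ whenever $\sigma$ certifies $i$;*
- strict *if $H_i$ is the least member of $\mathcal C[\sigma]$ whenever $\sigma$ certifies $i$;*
- sufficient *if there is an inner sufficiency function $f$ such that, whenever $\mathcal C[\sigma]\neq\emptyset$: (a) if $\sigma$ certifies $i$ then $f(\sigma,i)=1$; (b) if $f(\sigma,n)=1$ then $\sigma$ certifies some $i\le n$.*

*A function of these kinds is called* recursive *if $c$ is recursive and the relation $s=c(H_i)$ is decidable in $s$ and $i$.*

The printed form of (a) applies only to positive degrees. Watson's proof uses it for all degrees, and Example 2 shows that this is necessary. We have also made the range of $\sigma$ explicit, as nothing is certified once everything is refuted.

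**Theorem 2** *$\mathcal C$ belongs to CONSERV, SMON or FIN iff over some indexing there is a recursive corroboration function which is, respectively, attaining, strict and attaining, or sufficient. Moreover $\mathcal C\in FIN$ iff over some indexing there is a recursive inner sufficiency function.*

**Proof**

($\Leftarrow$) Define a learner as follows, and run it on a text for $L\in\mathcal C$.

> $\mathcal B$: keep the current conjecture if there is one and it is unrefuted. Otherwise output the least certified index in play, or request more input if there is none.

*If $c$ is attaining, $\mathcal B$ learns conservatively:* from some stage on, a fixed index $j$ of $L$ is in play and certified. Thereafter $\mathcal B$ always has a conjecture, and every new conjecture is at most $j$. An abandoned index is refuted and never returns. So $\mathcal B$ converges to some $i$ which is never refuted, that is, $L\subseteq H_i$. This $i$ was certified by some $\sigma$ with $L\in\mathcal C[\sigma]$, so $H_i=L$ by minimality. Conservativeness is built into $\mathcal B$.

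*If $c$ is also strict, $\mathcal B$ is strong monotonic:* a conjecture adopted at $\sigma$ is the least member of $\mathcal C[\sigma]$, and all later conjectures belong to $\mathcal C[\sigma]$.

*If $c$ is sufficient, $\mathcal B$ may halt at its first conjecture:* for some $n$, all long initial segments $\sigma$ have $f(\sigma,n)=1$, so by (b) a conjecture is eventually made. By (a), only one language survives at that moment, and both the conjectured language and $L$ survive.

*A recursive inner $f$ gives FIN-learning directly:* wait until $f(\sigma,|\sigma|)=1$ and some $H_i$ with $i\le|\sigma|$ is unrefuted. Output the least such $i$ and halt.

($\Rightarrow$) Let $\mathcal M$ be a learner of the type in question. List its trials effectively as $\tau_1,\tau_2,\dots$ and put $H_i=G(\tau_i)$. By $(*)$ this is an indexing of $\mathcal C$.

Let $w(i,\tau)$ be $\infty$ if $\tau=\tau_i$, and $0$ otherwise. Lemma 1 applies, because $\tau_i$ extends to a text for $H_i$. The relation $s=c(H_i)$ is just $s=\infty$, and $\sigma$ certifies $i$ iff $\sigma$ extends $\tau_i$ and does not refute $H_i$. By $(*)$, every text for $L\in\mathcal C$ certifies an index of $L$.

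Now take any $L\in\mathcal C[\tau_i]$ and extend $\tau_i$ to a text for $L$. On this text $\mathcal M$ conjectures $H_i$ at $\tau_i$, and $L$ in the limit.

- If $\mathcal M$ is conservative, then $L\not\subset H_i$, since otherwise it would keep $H_i$ for ever.
- If $\mathcal M$ is strong monotonic, then $H_i\subseteq L$.
- If $\mathcal M$ is a FIN-learner, then $H_i=L$.

Thus $H_i$ is respectively a minimal, the least, or the only member of $\mathcal C[\tau_i]$. The same then holds in $\mathcal C[\sigma]$ for every $\sigma$ certifying $i$. So $c$ is attaining in the first case, and strict and attaining in the second.

In the third case, let $f(\sigma,n)=1$ iff some initial segment of $\sigma$ certifies some $i\le n$. For such an $i$ we have $\mathcal C[\sigma]\subseteq\{H_i\}$, so $f$ is a recursive inner sufficiency function. Clause (a) is immediate. Clause (b) holds because, if $\mathcal C[\sigma]\ne\emptyset$, this $H_i$ is still unrefuted and hence still certified. □

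### 5.3 Refuting learning

**Definition 7 (after Wa99a)** *A sufficiency function $f$ is* outer *if on every unrepresentative text $t$ some $f(t_m,n)$ is $1$.*

The printed definition speaks of all texts for languages outside $\mathcal C$. Watson's proof needs these to be texts which a JREF-learner must reject, that is, unrepresentative ones (see Example 3). The following argument is essentially his.

**Theorem 3** *$\mathcal C\in JREF$ iff over some indexing there are a recursive limiting corroboration function and a recursive outer sufficiency function.*

**Proof**

($\Leftarrow$) Run $\mathcal A$, but output $\bot$ and halt if $f(\sigma,|\sigma|)=1$ and $\sigma$ refutes all of $H_1,\dots,H_{|\sigma|}$. By Definition 5 this happens only when $\mathcal C[\sigma]=\emptyset$. Since $f$ is outer and non-decreasing, it does happen on every unrepresentative text.

($\Rightarrow$) Theorem 1 supplies $c$. Put $f(\sigma,n)=1$ iff the given learner has output $\bot$ by the end of $\sigma$. Such a $\sigma$ cannot extend to a text for a member of $\mathcal C$, so $\mathcal C[\sigma]=\emptyset$. Every unrepresentative text has such an initial segment. □

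This completes the proof of the Main Theorem.

**Corollary 1** *The single learner $\mathcal A$ serves all classes in BC and LIM, and the single learner $\mathcal B$ serves all classes in CONSERV and SMON, given the corresponding recursive function as an oracle. Halted at its first conjecture, $\mathcal B$ serves all classes in FIN.*

**Proof** Both learners see the class only through the oracle. □

These canonical learners differ slightly from Watson's. The learner $\mathcal A$ does not wait for a positive degree, and in general it cannot: for a class with one language, the function taking only the values $-1$ and $0$ is limiting. The learner $\mathcal B$ does not test for maximal degree, although with the functions built in Theorem 2 its conjectures always have the top degree $\infty$.

### 5.4 Set-driven learning

**Definition 8 (Wa99a)** *A corroboration function is* natural *if $c(H_i,\sigma)$ depends only on $i$ and $\sigma^+$.*

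Theorem 4 of [Wa99a] asserts that recursive natural limiting functions characterise s-LIM. This is false with or without the reset (Example 4). Without the reset, the correct statement is the following. As before, 3′ may be included when $\mathcal C$ has no least member.

**Theorem 4** *$\mathcal C\in LIM$ iff over some indexing there is a recursive natural limiting corroboration function.*

**Proof**

($\Leftarrow$) This is contained in Theorem 1.

($\Rightarrow$) In any indexing, inequality of languages is recursively enumerable, and hence so is the set of least indices. Enumerating that set, with repetitions allowed, gives an indexing $H_1,H_2,\dots$ in which equality is decidable. By the proof of Theorem 1 there is a learner with respect to this indexing, and we use its trials.

Place $H$ above $H'$ if the length-lexicographically first word on which they differ lies in $H'$. This is a decidable linear order on $\mathcal C$ in which proper subsets lie higher. Let $S$ be this order with $-1<0$ added below it.

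List all finite sequences as $\sigma_1,\sigma_2,\dots$, with $\sigma_1$ empty. Given $j$, for each $k\le j$ with $\sigma_k^+\subseteq H_j$, search for a trial $\tau\sqsupseteq\sigma_k$ with $G(\tau)=H_j$. One exists by $(*)$. Let $E_j\subseteq H_j$ be the finite set of words occurring in the trials found, and put
$$c(H_j,\sigma)=\begin{cases}-1&\text{if }\sigma\text{ refutes }H_j,\\ H_j&\text{if }E_j\subseteq\sigma^+\subseteq H_j,\\ 0&\text{otherwise.}\end{cases}$$

*$c$ is a recursive natural corroboration function:* items 3 and 3′ hold because $E_j$ contains the words of a trial. Items 4 and 5 hold because $c(H_j)=H_j$. The rest is immediate.

*$c$ is limiting:* fix $L\in\mathcal C$. There is a $\sigma_k$ with $\sigma_k^+\subseteq L$ such that every trial $\tau\sqsupseteq\sigma_k$ with $\tau^+\subseteq L$ has $G(\tau)=L$. Otherwise we could alternately extend to an offending trial and append the next term of a fixed text for $L$, obtaining a text which violates $(*)$. (This is the locking argument of [BB75].)

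On a text for $L$, every long enough initial segment $\sigma$ contains the words of $\sigma_k$ and refutes each $H_j$ with $j<k$ and $L\not\subseteq H_j$. Suppose $c(H_j,\sigma)>0$ for such a $\sigma$. If $j<k$, then $L\subseteq H_j$. If $j\ge k$, then $\sigma_k^+\subseteq H_j$, so some trial $\tau\sqsupseteq\sigma_k$ has $G(\tau)=H_j$ and $\tau^+\subseteq E_j\subseteq L$, whence $H_j=L$.

So every language other than $L$ has degree strictly below the element $L$ of $S$. The least index $i$ of $L$ therefore leads once $E_i\subseteq\sigma^+$. □

**Corollary 2** *Every class in s-LIM has a recursive natural limiting corroboration function over some indexing. The converse holds for classes of infinite languages.*

**Proof** The first claim follows from s-LIM $\subseteq$ LIM. For the second, run $\mathcal A$ on the indices $i\le|\sigma^+|+1$. □

## 6 Examples

These examples show that our departures from [Wa99a] are needed. The alphabet is $\{a,b\}$, and $K$ is a recursively enumerable, non-recursive set of positive integers.

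**Example 1** *Clause 3′ cannot be imposed on all classes.*

Let $\mathcal C$ consist of $\{b\}$ and the languages $L_n=\{b\}\cup\{a^k\mid k\ge n\}$ for $n\ge1$. Conjecture $\{b\}$ until some $a^k$ appears, and thereafter $L_n$ for the least exponent $n$ seen. This learner is set-driven, conservative and strong monotonic. It becomes a JREF-learner if it outputs $\bot$ on seeing a word outside $L_1$.

If $c$ obeys 3′, then $c(\{b\})=0$. By items 4–6, every unrefuted hypothesis then has degree $0$. Since $L_1$ is never refuted on texts for $\mathcal C$, no leader exceeds the least index of $L_1$. As $\mathcal C$ is infinite, $c$ is neither cycling nor limiting. Nor is it attaining, because the one-term sequence $b$ certifies the indices of $L_1$ although $\{b\}\subset L_1$.

**Example 2** *Clause (a) of Definition 6 cannot be confined to positive degrees.*

Let $\mathcal C$ consist of the languages
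$$\{a^k\}\cup\{a^kb^sx\mid k\text{ enters }K\text{ at step }s\ge1\},\qquad k\ge1,\ x\in\{a,b\}.$$
They are finite, and none properly contains another. Setting $f(\sigma,n)=1$ iff $\mathcal C[\sigma]\subseteq\{H_i\}$ for some $i\le n$ therefore gives an inner sufficiency function. The corroboration function taking only the values $-1$ and $0$ satisfies (b), and it satisfies the confined (a) vacuously.

However, a FIN-learner would produce a conjecture on $a^k,a^k,\dots$ iff $k\notin K$. This would make the complement of $K$ recursively enumerable.

**Example 3** *Definition 7 cannot cover all texts for languages outside $\mathcal C$.*

The class $\{\{a,b\},\{a,aa\}\}$ is in JREF: conjecture when exactly one language survives, and output $\bot$ when none does. On the text $a,a,\dots$ both languages survive for ever, so every sufficiency function stays at $0$.

**Example 4** *Natural limiting functions do not characterise s-LIM.*

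It is known that s-LIM $\ne$ LIM [LZ96]; here is a short witness. Let $\mathcal C$ consist of $\{a^k,b^k\}$ for $k\ge1$ and $\{a^k\}$ for $k\in K$, enumerated as explicit finite sets. It is LIM-learned by outputting the least $i\le|\sigma|$ with $H_i=\sigma^+$, if there is one. By Theorem 4 it has a recursive natural limiting function, which even obeys 3′.

A set-driven learner would decide $K$. Indeed, $k\in K$ iff its output on the one-term sequence $a^k$ is an index of a language containing $a^k$ but not $b^k$.

If the reset is imposed, the other direction fails. The class of all $\{a^k\}$ is in s-LIM. But a natural function has the same degrees throughout the text $a^k,a^k,\dots$ as after its first term. Its leaders are thus at most $ip(1)+1$ for every $k$, so it is not limiting.

## 7 Conclusions and Future Work

The Main Theorem needs only one kind of corroboration function, the best score so far. Scoring by length of agreement gives BC and LIM. Giving each trial its own hypothesis yields CONSERV, SMON and FIN, according as that hypothesis is a minimal, the least, or the only survivor.

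Requiring corroboration to ignore order and repetition costs nothing for learning in the limit. A characterisation of s-LIM in these terms must therefore impose something further, such as a bound on the hypotheses in play which depends only on the set of data.
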